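# ρ-POMDPs have Regenerative ε-Optimal Controllers in the Long Run

Claude

*Autonomous unpublished manuscript*

## Abstract

In a finite Partially Observable Markov Decision Process (POMDP), a single finite-state controller is ε-optimal per step for all long horizons. For ρ-POMDPs whose reward is a non-convex function of the belief, such horizon-free policies were only known through compactness arguments. We give their structure for every finite ρ-POMDP with continuous reward, with no assumption on the dynamics. After a finite initial phase, it suffices to repeat one decision tree and erase all memory after each run. The tree comes with a linear slice of the belief simplex: from any belief in the slice, it stops in finite expected time and returns the belief exactly to the slice. For rational probabilities, we deduce a long-run ε-optimal policy that, at step $t$, carries $O(\log t)$ bits and computes for a time polynomial in $t$. Its program contains finitely many instance-dependent constants, which we do not compute. Finally, for any continuous reward on the belief over a state variable, the worst-case long-run loss of finite-state controllers is exactly the largest gap between the reward and its convex envelope. If this gap is positive, no algorithm produces lower bounds converging to the long-run value on all instances.

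## 1 Introduction

Much of the theory of POMDPs rests on the linearity of the reward in the belief. For finite horizons, linearity gives piecewise linear convex value functions. For long horizons, it gives finite-state controllers that are ε-optimal per step and whose size does not depend on the horizon [Chatterjee et al., 2022]. Convex belief-dependent rewards ρ [Araya-López et al., 2010] can be handled by approximation with hyperplanes. Rewards for preserving privacy, or for reaching a given level of certainty, cannot.

Fehr et al. [2018] proposed Lipschitz continuity as a substitute for convexity, and obtained error-bounded solvers for non-convex ρ at a fixed discount factor. Their constants diverge with the horizon. That defect can be removed by a known argument (Lemma 1), but a harder problem remains. Lipschitz continuity bounds the effect of one error in the belief, while a policy with approximate beliefs makes errors at every step. An agent that guards a secret and leaks a little at a constant rate eventually leaks all of it. So what does a good policy for a non-convex reward look like when it must run indefinitely, and can any program execute it?

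This paper answers both questions for finite models with continuous ρ, under the long-run average criterion.

1. **Regenerative controllers are ε-optimal** (Theorem 1). They repeat one decision tree and forget everything between runs. The agent need not bring the belief back to a point, which may be impossible. It only has to bring it back to a linear slice of the simplex.
2. **With rational probabilities, some ε-optimal policy runs in polynomial time per step** (Theorem 2). It solves a sequence of finite-horizon problems with the slice as terminal set. The theorem asserts that the program exists, and gives no procedure for finding its constants.
3. **Finite memory suffices in all models exactly when the reward is convex** (Theorem 3, for rewards on the belief over a state variable). The worst-case loss of finite-state controllers is the distance from the reward to its convex envelope. The trees of Theorem 1 therefore cannot be taken finite.

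Sections 2 and 3 cover related work and background, and Sections 4 to 6 present the three results. Complete proofs are in Appendix A.

## 2 Related Work

Rosenberg et al. [2002] proved that POMDPs have policies that are ε-optimal for all long horizons. The general theorems of Renault [2011], Renault and Venel [2017] and Venel and Ziliotto [2016] yield the same for continuous belief-dependent rewards, but say nothing about memory or computability. We borrow their passage from long finite horizons to an invariant measure on beliefs.

The closest result is due to Chatterjee et al. [2022]. With state-dependent rewards, deterministic finite-state controllers come arbitrarily close to the limit of the normalized finite-horizon values. Converging lower bounds can then be enumerated, although approximating the value is undecidable [Madani et al., 2003]. Their proof also restarts an ergodic policy. By linearity, it can treat each hidden state separately and track only supports. Theorem 3 shows that its conclusion fails for every non-convex reward. Other results restrict the dynamics, through sub-rectangularity [Platzman, 1980], filter stability [Kara and Yüksel, 2022], a Doeblin condition [Chatterjee et al., 2026] or revealing observations [Asadi et al., 2026].

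Without such restrictions, a Bayes filter may never forget its initial belief [Kaijser, 1975]. Chigansky and van Handel [2010] characterize when an uncontrolled filter does. Our Proposition 1 describes what a stationary controlled filter remembers. It is in the spirit of the decomposition of non-homogeneous Markov chains [Blackwell, 1945, Cogburn, 1984] and of dark subspaces of quantum trajectories [Benoist et al., 2024]. Choosing a subspace of positive measure and least dimension is a classical device for random matrix products [Furstenberg, 1963]. To our knowledge, using it to close a policy into a loop (Proposition 2) is new. Terminal sets are standard in model predictive control [Mayne et al., 2000].

## 3 Background

**Notations:** $\|\cdot\|$ is the $\ell_1$ norm, $d$ is the associated distance, and $\hat x=x/\|x\|$. "$\lambda$-LC" means Lipschitz-continuous with constant $\lambda$.

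### 3.1 POMDPs

The sets $\mathcal S,\mathcal A,\mathcal Z$ of states, actions and observations are finite, $n=|\mathcal S|$, and $\Delta$ is the belief simplex. The matrix entry $P_{a,z}(s',s)$ is the probability of reaching $s'$ and observing $z$ after playing $a$ in $s$. For a history $h=(a_0,z_0,\dots,a_{t-1},z_{t-1})$, let $P_h=P_{a_{t-1},z_{t-1}}\cdots P_{a_0,z_0}$. From the initial belief $b$, the belief after $h$ is $b^h=\widehat{P_hb}$.

Under a policy $\pi$, the history $h$ has probability $\pi(h)\|P_hb\|$, where $\pi(h)$ is the product of the action probabilities. We write $h_t$ and $b_t$ for the history and belief at time $t$. Stopping times depend on the history only.

### 3.2 ρ-POMDPs

The reward is a continuous function $\rho:\Delta\times\mathcal A\to[0,1]$. Define

$$J_T(b,\pi)=\frac1T\,\mathbb E^\pi_b\sum_{t<T}\rho(b_t,a_t),\qquad J(b,\pi)=\liminf_{T\to\infty}J_T(b,\pi).$$

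Let $v_T=\max_\pi J_T(\cdot,\pi)$. The *long-run value* is $v=\limsup_T v_T$, and $\pi$ is *ε-optimal* at $b_0$ if $J(b_0,\pi)\ge v(b_0)-\epsilon$.

By uniform continuity, each $\rho(\cdot,a)$ can be approximated uniformly from below by a *rational cone envelope*. This is a function $\max\{0,\max_i(c_i-\lambda\|b-\beta_i\|)\}$ with finitely many rational parameters. The proofs can therefore assume that $\rho$ is $\lambda$-LC, in which case we put $L=1+2\lambda$.

### 3.3 Lipschitz Continuity

The next fact is known [Kaijser, 1975, Renault and Venel, 2017]. Its first step is also used by Fehr et al. [2018].

**Lemma 1.** *Let $\pi$ be a policy and $\tau$ a bounded stopping time. Let the functions $f_h:\Delta\to[-c_0,c_0]$ be $c_1$-LC. Then $b\mapsto\mathbb E_b^\pi f_{h_\tau}(b_\tau)$ is $(c_0+2c_1)$-LC. In particular, $J_T(\cdot,\pi)$ and $J(\cdot,\pi)$ are $L$-LC when $\rho$ is $\lambda$-LC.*

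**Proof.** Since $\|y\|\,\|\hat x-\hat y\|\le2\|x-y\|$, the extension $\tilde f_h(x)=\|x\|f_h(\hat x)$, with $\tilde f_h(0)=0$, is $(c_0+2c_1)$-LC on $\mathbb R^n_+$. The expectation equals $\sum_h\pi(h)\tilde f_h(P_hb)$, summed over terminal histories. Finally, $\sum_h\pi(h)\|P_h(b-b')\|\le\|b-b'\|$. □

## 4 Regenerative ε-Optimal Controllers

A *slice* is a nonempty set $K=U\cap\Delta$, where $U$ is a linear subspace of $\mathbb R^n$. Let $S_K$ be the union of the supports of its points.

A *loop* $\ell$ is a deterministic policy with a stopping time $\tau\ge1$, that is, a decision tree of possibly unbounded depth. The policy $\ell^\infty$ runs $\ell$, erases the history at $\tau$, and starts again.

**Definition 1.** A loop *closes on $K$ with gain $g$* if, for every initial belief $x\in K$,

$$\mathbb E_x\tau<\infty,\qquad b_\tau\in K\ \text{almost surely},\qquad \mathbb E_x\sum_{t<\tau}\big(\rho(b_t,a_t)-g\big)\ge0 .$$

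A *regenerative controller* follows a deterministic policy until a fixed time $t_0$. It then plays $\ell_h^\infty$, where the loop $\ell_h$ depends on $h=h_{t_0}$.

A negative gain can always be replaced by 0, so we take gains in $[0,1]$.

### 4.1 What a Stationary Filter Remembers

Let $\sigma(a\mid b)$ be a measurable randomized policy, and $\mu$ an ergodic invariant law of the resulting belief chain. We call the two-sided stationary ergodic process $(b_t,a_t,z_t)_{t\in\mathbb Z}$ with $b_t\sim\mu$ an *ergodic regime*.

Let $S_t$ be the support of $b_t$. Define the row-stochastic matrix $R_t:\mathbb R^{S_t}\to\mathbb R^{S_{t+1}}$ by

$$R_t(s',s)=\frac{P_{a_t,z_t}(s',s)\,b_t(s)}{(P_{a_t,z_t}b_t)(s')},$$

and let $R_{u\to t}=R_{t-1}\cdots R_u$. These matrices transport densities with respect to the belief. With componentwise products,

$$P_{h_t}(b_0f)=\|P_{h_t}b_0\|\;b_t\,(R_{0\to t}f).\tag{1}$$

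**Proposition 1 (A stationary filter only remembers a partition).** *In any ergodic regime, there are random partitions $\mathcal C_t$ of $S_t$ and a deterministic finite set $\Omega$ such that, almost surely:*

1. *$b_t(C)\in\Omega$ for all $t$ and all $C\in\mathcal C_t$;*
2. *$\delta_t\to0$, where $\delta_t$ is the largest oscillation of $R_{0\to t}f$ on a cell of $\mathcal C_t$, over all $f\in[0,1]^{S_0}$.*

**Proof** (sketch, see A.1). Consider the densities that can come from the infinite past. Their variance under $b_t$ decreases in expectation, so by stationarity it is conserved. The equality case makes their span an algebra, and this algebra defines the partition. □

### 4.2 Closing a Regime into a Loop

The filter corrects errors inside cells, but not errors in the masses of the cells. A policy that restarts from a wrong belief must therefore preserve these masses exactly. The next result shows that it can.

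**Proposition 2 (Closing).** *Let $\rho$ be LC, and consider an ergodic regime with law $\mu$ and mean reward $g$. Let $B$ be a Borel set with $\mu(B)>0$. There is a slice $K$ meeting $B$ such that, for every $\eta>0$, some loop closes on $K$ with gain $g-\eta$.*

**Proof** (sketch, see A.2). Take a subspace $U$ of least dimension with $\mu(B\cap U)>0$. Having a given cell mass after a given history is a linear condition on the initial belief, and so is returning to $U$. There are only countably many such conditions. Hence those that hold at a typical point of $B\cap U$ hold on all of $U$. We run the policy of one typical point and stop it at a late return to $U$. □

For $\Lambda>0$, define an envelope of cones whose summits are slices:

$$w_\Lambda(b)=\sup\{\,g-\Lambda\,d(b,K):\ \text{some loop closes on }K\text{ with gain }g\,\}.$$

**Theorem 1 (Regenerative controllers are ε-optimal).** *Consider a finite ρ-POMDP with continuous $\rho$, an initial belief $b_0$, and $\epsilon\in(0,1)$.*

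1. *Some regenerative controller, each of whose loops closes on a slice, is ε-optimal at $b_0$. There is also an event of probability at least $1-\epsilon$, determined by the history and hidden state at $t_0$, on which the conditional expected lengths of all runs are bounded by one constant.*
2. *If $\rho$ is $\lambda$-LC and $\Lambda\ge1+2\lambda$, then*
$$v(b_0)=\sup_{\pi\ \mathrm{deterministic},\ t\ge0}\ \mathbb E^\pi_{b_0}\,w_\Lambda(b_t).\tag{2}$$

The proof is in A.3.

**Corollary 1.** *An ε-optimal policy $\pi$, such as this controller, satisfies $J_T(b_0,\pi)\ge v_T(b_0)-2\epsilon$ for all large $T$. Its discounted value satisfies $(1-\gamma)\big(V^*_\gamma(b_0)-V^\pi_\gamma(b_0)\big)\le2\epsilon$ for all $\gamma$ close enough to 1.*

**Proof.** The first claim follows from the definitions. For every policy, $(1-\gamma)V_\gamma^\pi=\sum_{T\ge1}(1-\gamma)^2T\gamma^{T-1}J_T(\cdot,\pi)$. These weights sum to one, and each tends to 0 as $\gamma\to1$. □

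## 5 Executing an ε-Optimal Policy

A loop is an infinite object, and Theorem 1 does not make it computable. We now discard the loop and keep only its slice. When the $P_{a,z}$ are rational, the slice can be chosen with algebraic coefficients (Lemma 3), so it has a finite description.

Let $\Delta_j$ be the grid of beliefs whose coordinates are multiples of $1/(nj^7)$. Let $\mathrm{round}_j$ send a belief to a point of $\Delta_j$ within distance $j^{-7}$. Given a slice $K$ and an integer $M\ge1$, the *block problem* $\mathcal B_j$ is the following finite MDP with stopping. From $\beta\in\Delta_j$, action $a$ leads to $\mathrm{round}_j(\beta^{a,z})$ with probability $\|P_{a,z}\beta\|$. The agent stops at a time $\tau\in[M,M+j^3]$ and maximizes the expectation of

$$\sum_{t<M}\rho(\beta_t,a_t)\;-\;(\tau-M)\;-\;j^2\,d(\beta_\tau,K).\tag{3}$$

It thus collects reward for $M$ steps, then pays for the time it takes to return near $K$.

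**Algorithm 1:** Planning with a terminal slice

```
Constants: slice K, point y in K, integers M and j0
for j = j0, j0+1, ... do
    β ← round_j(y)
    while the optimal policy of B_j does not stop do
        play its action a and observe z
        β ← round_j(β^{a,z})     (keep β if z is impossible under β)
    y ← a point of K nearest to β
```

**Theorem 2 (Polynomial-time ε-optimal policies).** *Consider a finite ρ-POMDP with rational $P_{a,z}$ and continuous $\rho$. For every $b_0$ and $\epsilon>0$, there exists a deterministic program whose policy is ε-optimal at $b_0$. At step $t\ge2$, it computes for a time $O(t^{O(n)})$ and passes $O(\log t)$ bits to the next step. The program and the multiplicative constants depend on the instance and on ε.*

**Proof** (sketch, see A.4). After the initial phase, run Algorithm 1 with a rational cone envelope of $\rho$. The loop witnesses that each $\mathcal B_j$ has a good solution. The growing penalty makes the expected corrections of the belief summable, and Lemma 1 prevents them from being amplified. □

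## 6 Finite Memory and Convexity

Let $X$ be a finite set and $\varphi:\Delta(X)\to[0,1]$ a continuous function. A *φ-problem* is a finite ρ-POMDP, with its initial belief, whose state has a component in $X$ and whose reward is $\varphi(b_X)$, where $b_X$ is the marginal belief. The monitoring rewards of Fehr et al. [2018] have this form. Let $\operatorname{vex}\varphi$ be the convex envelope of $\varphi$, and put

$$\Gamma(\varphi)=\sup_p\big(\varphi(p)-\operatorname{vex}\varphi(p)\big).$$

A finite-state controller (FSC) may randomize both its actions and its memory updates.

**Theorem 3 (The price of non-convexity).** *For every continuous $\varphi$:*

1. *The supremum over φ-problems of $v(b_0)-\sup_{\pi\ \mathrm{FSC}}J(b_0,\pi)$ equals $\Gamma(\varphi)$.*
2. *If $0<\epsilon<\Gamma(\varphi)$, there are a number $\alpha$ and a computable map from two-counter machines to rational φ-problems such that $v(b_0)=\alpha$ if the machine halts, and $v(b_0)\ge\alpha+\Gamma(\varphi)-\epsilon$ otherwise. Hence, for non-convex $\varphi$, no algorithm outputs lower bounds converging to $v(b_0)$ on all rational φ-problems.*

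**Proof** (sketch, see A.5). The agent transcribes runs of the machine, and is paid only as long as a hidden variable stays secret. A correct transcription reveals nothing, while every mistake reveals a little. Comparing counters through coin flips goes back to Freivalds [1981], and is used by Madani et al. [2003]. In their reduction halting gives the high value. Here non-halting does. □

## 7 Discussion

Over long horizons, convexity is exactly what makes finite-state controllers sufficient in all models. Without it, near-optimal behavior still has a simple form: reach the vicinity of a slice, then return to that slice again and again. Slices play a role like that of end components in finite MDPs. Equation (2) expresses the long-run value through the cones of Fehr et al. [2018], with slices in place of points.

The results have two limits. We give no bound on the initial phase or on the expected length of a loop, and Theorem 3 rules out a general method for certifying the value that a set of slices achieves. Also, the degree in Theorem 2 grows with the number of states, so Algorithm 1 is not proposed as a practical solver. A natural next step is to find classes of privacy problems in which the slices can be computed from the model.

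## A Proofs

### A.1 Proof of Proposition 1 (what a stationary filter remembers)

Let $\mathcal F_t$ be generated by $(b_u)_{u\le t}$ and $(a_u,z_u)_{u<t}$.

**Step 1: densities from the infinite past.** The compact convex sets $R_{u\to t}[0,1]^{S_u}$ decrease as $u\to-\infty$. Let $Q_t$ be their intersection and $W_t$ its linear span. The set $Q_t$ is $\mathcal F_t$-measurable and contains the constants 0 and 1. By compactness, $R_tQ_t=Q_{t+1}$.

The sequence $\dim W_t$ is thus non-increasing and stationary, hence almost surely constant in $t$. So $R_t:W_t\to W_{t+1}$ is a bijection. The convex set $Q_t$ has nonempty interior in $W_t$. Let $\nu_t$ be the uniform probability measure on it. Then $R_t$ maps $\nu_t$ to $\nu_{t+1}$.

**Step 2: conservation of variance.** Given $\mathcal F_{t+1}$, draw a pair $(s,s')$ with probability proportional to $P_{a_t,z_t}(s',s)b_t(s)$. Then:

- $s$ has law $b_t$ given $\mathcal F_t$;
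- $s'$ has law $b_{t+1}$ given $\mathcal F_{t+1}$;
- $s$ has law $R_t(s',\cdot)$ given $\mathcal F_{t+1}$ and $s'$.

For $f\in\mathbb R^{S_t}$, the successive conditional expectations of $f(s)$ are therefore $b_t\cdot f$, $\;b_{t+1}\cdot R_tf$ and $(R_tf)(s')$. By orthogonality of their increments,

$$\operatorname{Var}_{b_t}f=\mathbb E\Big[\operatorname{Var}_{b_{t+1}}(R_tf)+\big(f(s)-(R_tf)(s')\big)^2+\big(b_{t+1}\cdot R_tf-b_t\cdot f\big)^2\ \Big|\ \mathcal F_t\Big].$$

Integrate against $\nu_t$ and take expectations. The two variance terms become $\mathbb E\int\operatorname{Var}_{b_t}f\,d\nu_t$ and $\mathbb E\int\operatorname{Var}_{b_{t+1}}f\,d\nu_{t+1}$. They are finite, and equal by stationarity. So both squares vanish almost surely, for $\nu_t$-almost every $f$. By linearity, almost surely every $f\in W_t$ satisfies

$$(R_tf)(s')=f(s)\ \text{ whenever }R_t(s',s)>0,\qquad b_{t+1}\cdot R_tf=b_t\cdot f.\tag{4}$$

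**Step 3: the partition.** By (4), $R_u(ff')=(R_uf)(R_uf')$ for $f,f'\in W_u$. Take $f,f'\in Q_t$, with preimages $f_u,f'_u\in Q_u$ for each $u\le t$. Then $ff'=R_{u\to t}(f_uf_u')$ and $f_uf'_u\in[0,1]^{S_u}$. Hence $ff'\in Q_t$.

So $W_t$ is a subalgebra of $\mathbb R^{S_t}$ containing the constants. It therefore consists of the functions that are constant on the cells of some partition $\mathcal C_t$. The algebra isomorphism $R_t:W_t\to W_{t+1}$ maps cell indicators to cell indicators, and by (4) it preserves their masses. The set of cell masses is thus shift-invariant. By ergodicity it is a deterministic set $\Omega$, which proves claim 1.

**Step 4: forgetting.** By (4), the rows of $R_t$ indexed by one cell of $\mathcal C_{t+1}$ are all supported in the corresponding cell of $\mathcal C_t$. So $\delta_t$ is non-increasing.

By stationarity, $\delta_t$ has the same law as the largest oscillation, on a cell of $\mathcal C_0$, of a function in $R_{-t\to0}[0,1]^{S_{-t}}$. These compact sets decrease to $Q_0\subset W_0$, so that oscillation tends to 0. Hence $\delta_t\to0$ in probability, and almost surely by monotonicity. □

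### A.2 Proof of Proposition 2 (closing)

**Step 1: the slice.** Let $U$ be a linear subspace of least dimension with $\mu(B\cap U)>0$, and let $K=U\cap\Delta$. Consider the countable family of subspaces

- (a) $\{x:x(s)=0\}$, for $s\in\mathcal S$;
- (b) $\{x:P_hx\in U\}$, for each history $h$;
- (c) $\{x:\sum_{s\in C}(P_hx)(s)=\omega\sum_{s\in\mathcal S}(P_hx)(s)\}$, for each $h$, $C\subset\mathcal S$ and $\omega\in\Omega$.

Call $b\in U$ *generic* if every member of the family that contains $b$ contains $U$. A member that does not contain $U$ meets it in a subspace of smaller dimension, whose intersection with $B$ is $\mu$-null. So almost every point of $B\cap U$ is generic.

Choose $c>0$ such that the set $G$ of generic points of $B\cap U$ whose nonzero entries are all at least $c$ has positive measure. By (a), $cx\le b$ componentwise for all $x\in K$ and $b\in G$. Consequently, under any fixed policy,

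$$\mathbb P_x\le c^{-1}\,\mathbb P_b.\tag{5}$$

**Step 2: the whole slice merges with a generic point.** Suppose $b_0\in G$. For $x\in K$, let $r_t(x)=\|P_{h_t}x\|/\|P_{h_t}b_0\|$ be the likelihood ratio of the history. Put

$$e_t=\sup_{x\in K}\ r_t(x)\,\|x^{h_t}-b_t\|,$$

where a term with $r_t(x)=0$ counts as 0. Note that $e_t$ is a function of $(b_0,h_t)$ only.

Fix $x\in K$. Let $f=cx/b_0\in[0,1]^{S_0}$ and $F=R_{0\to t}f$. By (1), $cP_{h_t}x=\|P_{h_t}b_0\|\,b_tF$, so $b_t\cdot F=c\,r_t(x)$.

For $C\in\mathcal C_t$, the point $b_0$ lies in the subspace (c) with $h=h_t$ and $\omega=b_t(C)$. Since $b_0$ is generic, so does $x$. This says that the $b_t$-average of $F$ over $C$ equals $c\,r_t(x)$, for every cell $C$. Hence $|F-c\,r_t(x)|\le\delta_t$ on all of $S_t$, and

$$c\,r_t(x)\,\|x^{h_t}-b_t\|=\sum_s b_t(s)\,|F(s)-c\,r_t(x)|\le\delta_t .$$

Thus $e_t\le\delta_t/c\le1/c$, and $e_t\to0$ almost surely on $\{b_0\in G\}$.

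**Step 3: the loop.** Condition the regime on $b_0\in G$, and let $\tau_k\ge k$ be the time of the $k$-th return to $G$. By Kac's formula and the ergodic theorem for the induced process, $\tau_k/k\to1/\mu(G)$ almost surely and in $L^1$. Put

$$Y_k=\Big|\sum_{t<\tau_k}\big(\rho(b_t,a_t)-g\big)\Big|+\sum_{t<\tau_k}e_t .$$

By the ergodic theorem and Step 2, $Y_k/k\to0$ almost surely. Since $Y_k\le(1+1/c)\tau_k$, the convergence also holds in $L^1$. Fix $k$ with $(1/c+\lambda)\,\mathbb EY_k<\eta k$.

Realize the random choices of $\sigma$ at times $t\ge0$ through a sequence $\xi$ of independent uniform variables. Given $b_0=b$ and $\xi$, the policy is a deterministic function of the history, and $\tau_k$ is a stopping time. By Fubini's theorem we can fix $b\in G$ and $\xi$ such that

$$\mathbb E_b\tau_k<\infty,\qquad(1/c+\lambda)\,\mathbb E_bY_k\le\eta k .$$

Let $\ell$ be this policy with $\tau=\tau_k$. On a history that is impossible from $b$, the loop stops.

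**Step 4: verification.** Let $x\in K$. By (5), $\mathbb E_x\tau<\infty$. A terminal history $h$ that is possible from $x$ is possible from $b$, so $P_hb\in U$. By (b), $P_hx\in U$, that is, $x^h\in K$.

For the gain, replace $x^{h_t}$ by $b^{h_t}$ in the reward. Then change measure from $\mathbb P_x$ to $\mathbb P_b$, using (5) for the first term and the density $r_t(x)$ for the second:

$$\begin{aligned}\mathbb E_x\sum_{t<\tau}\big(\rho(x^{h_t},a_t)-g\big)&\ge-\mathbb E_x\Big|\sum_{t<\tau}\big(\rho(b^{h_t},a_t)-g\big)\Big|-\lambda\sum_t\mathbb E_x\big[\mathbf 1_{t<\tau}\|x^{h_t}-b^{h_t}\|\big]\\&\ge-(1/c+\lambda)\,\mathbb E_bY_k\ \ge\ -\eta k\ \ge\ -\eta\,\mathbb E_x\tau .\end{aligned}$$

So $\ell$ closes on $K$ with gain $g-\eta$. □

### A.3 Proof of Theorem 1 (regenerative controllers)

**Lemma 2.** *Let $\ell$ close on $K$ with gain $g$. Under $\ell^\infty$, let $N_T$ be the first time $\ge T$ at which a run ends. Then $\sup_{x\in K}\mathbb E_x[N_T-T]=o(T)$, and for $x\in K$,*
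$$T\,J_T(x,\ell^\infty)\ge Tg-\mathbb E_x[N_T-T].$$

**Proof.** The law of $\tau$ is linear in the initial belief. So $\mathbb E_s\tau<\infty$ for $s\in S_K$, and $\kappa(m)=\max_{s\in S_K}\mathbb E_s(\tau-m)^+$ tends to 0.

Every run starts from a belief in $K$, and only the first $T$ runs can start before time $T$. The overshoot $N_T-T$ is at most the longest of these runs. Hence $\mathbb E_x[N_T-T]\le m+T\kappa(m)$ for every $m$, which gives the first claim.

Whether a run starts before $T$ is known when it starts. Summing the gain inequality over these runs gives $\mathbb E_x\sum_{t<N_T}(\rho(b_t,a_t)-g)\ge0$. Each step from $T$ onward contributes at most 1. □

**Proof of Theorem 1.** First let $\rho$ be $\lambda$-LC and $\Lambda\ge L$. By Lemmas 1 and 2, a regenerative controller $\pi$ whose loops $\ell_h$ close on $K_h$ with gains $g_h$ satisfies

$$J(b_0,\pi)\ \ge\ \mathbb E\big[g_h-\Lambda\,d(b_{t_0},K_h)\big],\qquad h=h_{t_0}.\tag{6}$$

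This gives "≥" in (2).

For the converse, take $T_k\to\infty$ with $v_{T_k}(b_0)\to v(b_0)$, and deterministic policies $\pi_k$ optimal for these horizons. Let $m_k$ be the average over $t<T_k$ of the law of $(b_t,a_t)$ under $\pi_k$. Along a subsequence, $m_k$ converges weakly to some $m(db,a)=\mu(db)\sigma(a\mid b)$, and $\int\rho\,dm=v(b_0)$.

For continuous $f$, the function $(b,a)\mapsto\sum_z\tilde f(P_{a,z}b)-f(b)$ is continuous. Its integral against $m_k$ telescopes to $O(1/T_k)$. So $\mu$ is invariant under $\sigma$, and it is a mixture of ergodic invariant laws.

Consider one of these laws, with mean reward $g$. The set $B=\{w_\Lambda<g\}$ is null for it, since otherwise Proposition 2 would give a point of $B$ with $w_\Lambda\ge g$. (The same proposition shows that closing loops exist, so $w_\Lambda$ is finite and $\Lambda$-LC.) Integrating over the mixture gives $\int w_\Lambda\,d\mu\ge v(b_0)$.

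By weak convergence, $\lim_k\int w_\Lambda\,dm_k\ge v(b_0)$. Each of these integrals is an average of terms $\mathbb E^{\pi_k}_{b_0}w_\Lambda(b_t)$. This proves (2).

Now take $\Lambda=\max(L,2/\epsilon)$. By (2), we can choose the initial phase and the loops so that the right side of (6) is at least $v(b_0)-\epsilon$. The controller is then ε-optimal. Since $g_h\le1$, we also get $\mathbb E\,d(b_{t_0},K_h)\le2/\Lambda\le\epsilon$.

A belief $b$ gives mass at most $d(b,K)$ to the complement of $S_K$. So the hidden state at $t_0$ lies in $S_{K_h}$ with probability at least $1-\epsilon$. A run that starts in a state of $S_{K_h}$ almost surely ends in one. On that event, every run has conditional expected length at most $\max_h\max_{s\in S_{K_h}}\mathbb E_s\tau<\infty$.

For continuous $\rho$, apply this result with $\epsilon/2$ to a Lipschitz $\rho'$ with $0\le\rho'\le\rho\le\rho'+\epsilon/2$. □

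### A.4 Proof of Theorem 2 (polynomial-time policies)

**Lemma 3 (Algebraic slices).** *Let the $P_{a,z}$ be rational. Let $\ell$ close on $K$ with gain $g$, and let $y\in K$ and $\eta>0$. Then $\ell$ closes with gain $g-\eta$ on a slice $K'$ defined by equations with real algebraic coefficients. Moreover, $K'$ contains an algebraic point within $\eta$ of $y$.*

**Proof.** Let $\Pi$ be the orthogonal projection onto the span of $K$. Let $H$ be the set of terminal histories that are possible from some state of $S_K$. The pair $(\Pi,y)$ solves the system

$$\Pi=\Pi^\top=\Pi^2,\qquad \Pi(s,\cdot)=0\ \ (s\notin S_K),\qquad(I-\Pi)P_h\Pi=0\ \ (h\in H),\qquad \Pi y=y\in\Delta .$$

Its coefficients are rational, and by Hilbert's basis theorem finitely many of the equations imply the rest. The real algebraic numbers form a real closed field. By Tarski's transfer principle, the system has an algebraic solution in every rational box around $(\Pi,y)$.

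Take algebraic solutions $(\Pi_i,y_i)\to(\Pi,y)$, and let $K_i=\{x\in\Delta:\Pi_ix=x\}$. Points of $K_i$ are supported in $S_K$. From such a point, $\tau$ is integrable and the terminal history lies in $H$, so $b_\tau\in K_i$.

The function $x\mapsto\mathbb E_x\sum_{t<\tau}(\rho(b_t,a_t)-g)$ is continuous on $\Delta(S_K)$, as a uniformly convergent series of continuous functions. It is nonnegative on $K$, and every limit point of a sequence $x_i\in K_i$ lies in $K$. So for large $i$ it is at least $-\eta\ge-\eta\,\mathbb E_x\tau$ on $K_i$. □

Let $\pi$ be deterministic, and attach an arbitrary belief $\beta_h$ to each history $h$. In the *virtual process*, with expectation $\tilde{\mathbb E}$, the observation after $h$ and $a$ is $z$ with probability $\|P_{a,z}\beta_h\|$. The *correction* at step $t$ is $\chi_t=\|\beta_{h_{t+1}}-(\beta_{h_t})^{a_t,z_t}\|$.

**Lemma 4 (Corrections add up).** *With $\tau$ and $f_h$ as in Lemma 1,*
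$$\big|\mathbb E^\pi_{\beta_\emptyset}f_{h_\tau}(b_\tau)-\tilde{\mathbb E}f_{h_\tau}(\beta_{h_\tau})\big|\le(c_0+2c_1)\,\tilde{\mathbb E}\sum_{t<\tau}\chi_t .$$

**Proof.** Let $F_h(x)$ be the expected final payoff when $\pi$ is continued after $h$ from belief $x$, with exact updates. It is $(c_0+2c_1)$-LC by Lemma 1. For terminal $h$ it equals $f_h$. Otherwise $F_h(x)=\sum_z\|P_{a,z}x\|F_{haz}(x^{a,z})$, where $a$ is the action played after $h$. So step $t$ changes $\tilde{\mathbb E}F_{h_{t\wedge\tau}}(\beta_{h_{t\wedge\tau}})$ by at most $(c_0+2c_1)\tilde{\mathbb E}[\mathbf 1_{t<\tau}\chi_t]$. Sum over $t$. □

**Proof of Theorem 2.** We may assume that $\rho$ is a rational cone envelope. By (2), Lemma 3 and Lemma 1, it suffices to prove the following claim, and to apply it after each of the finitely many histories of the initial phase.

*Claim. Let $\ell$ close with gain $g$ on an algebraic slice $K$. Let $y\in K$ be algebraic and $0<\eta\le1/2$. For suitable $M$ and $j_0$, the policy $\pi$ of Algorithm 1 satisfies $J(y,\pi)\ge g-3\eta$ and meets the resource bounds.*

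**Step 1: each block has a good solution.** By Lemma 2, choose $M$ with $\mathbb E_x[N_M-M]\le\eta M/4$ for all $x\in K$. Consider $\ell^\infty$ stopped at $\min(N_M,M+j^3)$, from $x\in K$ and with exact beliefs. By Markov's inequality, it ends outside $K$ with probability at most $\eta M/(4j^3)$. Since $d\le2$, the expectation of (3) is at least

$$Mg-\frac{\eta M}4-\frac{\eta M}4-\frac{\eta M}{2j}\ \ge\ M(g-\eta).$$

Now use the same history-dependent policy in $\mathcal B_j$, starting from $\mathrm{round}_j(x)$. Apply Lemmas 1 and 4 to each term of (3). The constants sum to $O(j^3)$, and the corrections sum to at most $(M+j^3+1)j^{-7}$. So the expectation changes by $O(1/j)$.

Hence, for large $j_0$ and all $j\ge j_0$, the optimal value of $\mathcal B_j$ from any point $\mathrm{round}_j(x)$ with $x\in K$ is at least $M(g-2\eta)$.

**Step 2: the virtual reward.** Consider the virtual process of Algorithm 1, where $\beta_h$ is the belief used to choose the action after $h$. In each block, (3) has expectation at least $M(g-2\eta)$.

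Take the first $\lfloor T/M\rfloor$ blocks, with lengths $\tau_j$. They end by time $T+\sum_j(\tau_j-M)$, so at most $\sum_j(\tau_j-M)$ of their steps occur at time $T$ or later. Since rewards lie in $[0,1]$, the virtual reward collected before $T$ is at least the sum of (3) over these blocks. Its expectation is therefore at least $\lfloor T/M\rfloor M(g-2\eta)$.

**Step 3: the true reward.** The first term of (3) is at most $M$, so block $j$ ends with $\tilde{\mathbb E}\,d(\beta,K)\le2M/j^2$. The expected sum of all corrections, including the initial rounding, is at most

$$\sum_{j\ge j_0}\Big((M+j^3+1)j^{-7}+2Mj^{-2}\Big).$$

For large $j_0$ this is at most $\eta/L$. By Lemmas 1 and 4, the true and virtual expected rewards then differ by at most $\eta$ at every step. Hence $J(y,\pi)\ge g-3\eta$.

**Step 4: resources.** At step $t$ we have $j\le j_0+t$. The program stores $j$, the position in the block, and a point of $\Delta_j$. This takes $O(\log t)$ bits.

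At each step it solves $\mathcal B_j$ afresh by backward induction, with a fixed tie-breaking rule. There are $O(j^{7(n-1)})$ states and $O(j^3)$ stages. Distances to $K$ and nearest points come from linear programs of fixed size over a fixed real number field. All transition probabilities share a denominator of $O(\log j)$ bits, so all numbers have polynomial length. □

### A.5 Proof of Theorem 3 (the price of non-convexity)

Write $\Gamma=\Gamma(\varphi)$ and fix $\epsilon>0$.

**The loss is at most Γ.** The envelope $\operatorname{vex}\varphi$ is the supremum of the affine minorants of $\varphi$. By compactness, finitely many minorants $\varphi_i$ satisfy $\max_i\varphi_i\ge\varphi-\Gamma-\epsilon$. As in Spaan et al. [2015], form an ordinary POMDP with actions $(a,i)$ and linear reward $\varphi_i(b_X)$. Its normalized $T$-step value is at least $v_T(b_0)-\Gamma-\epsilon$.

By the theorem of Chatterjee et al. [2022] stated in Section 2, some deterministic FSC earns at least $v(b_0)-\Gamma-2\epsilon$ in that POMDP. Dropping the index $i$ leaves the beliefs unchanged, and $\varphi\ge\varphi_i$. So the same FSC earns at least as much in the φ-problem.

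For the rest of the proof, let $0<\epsilon<\Gamma$.

**The secret.** By continuity, there are rational $p_0,\dots,p_{m-1}\in\Delta(X)$, possibly repeated, whose mean $\bar p$ satisfies

$$\varphi(\bar p)\ge\alpha+\Gamma-\epsilon/2,\qquad\text{where }\alpha=\frac1m\sum_i\varphi(p_i).$$

The hidden state contains a fixed secret $\theta$, uniform on $\{0,\dots,m-1\}$. Each step is publicly either *paid* or *unpaid*. At each step, a fresh uniform $\zeta\in\{0,\dots,m-1\}$ is announced. The $X$-component is then redrawn, from $p_{\theta+\zeta\bmod m}$ on a paid step and from $p_\zeta$ on an unpaid one. It affects nothing else.

Let $q_t$ be the posterior of $\theta$. Averaged over $\zeta$, an unpaid step yields $\alpha$, and a paid step yields $\psi(q_t)$, where

$$\psi(q)=\frac1m\sum_\zeta\varphi\Big(\sum_\theta q(\theta)\,p_{\theta+\zeta\bmod m}\Big).$$

The function $\psi$ is continuous. It equals $\varphi(\bar p)$ at the uniform distribution and $\alpha$ at every point mass.

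**The rounds.** Fix a deterministic two-counter machine that starts with empty counters. In each round the agent transcribes its run from the start, writing the two counters of each new configuration in unary with the actions `tick` and `end`.

The environment stores the control state and whether each counter was last written as zero. From these it obtains the next control state and the required change $\iota\in\{-1,0,1\}$ of each counter. Reaching the halting state makes all later steps unpaid.

After each configuration, a public fair coin decides whether the round is complete. A completed round is followed by $D$ paid steps and then by a new round. All other steps are unpaid. We may think of the numbers of configurations in successive rounds as independent geometric variables, drawn in advance.

**The tests.** While a value $u$ is being written, two hidden bits start at 1, and each is independently set to 0 with probability $1/2$ at every `tick`. Both end with mean $2^{-u}$. One is used to test this value against its predecessor, and the other to test it against its successor. The initial value 0 has bit 1.

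Suppose $u'$ is written after $u$, with required change $\iota$. The bit of $u$ undergoes $1+\iota$ more of these coin flips, and the bit of $u'$ undergoes one more. The agent is shown the first bit with probability $\theta/m$ and the second otherwise, without being told which. Both bits are then discarded, so the state space is finite. Given the history, unused bits are independent of $\theta$. Therefore

$$\Pr(\text{signal}=1\mid\theta,\text{history})=\frac\theta m\,2^{-(u+\iota+1)}+\Big(1-\frac\theta m\Big)2^{-(u'+1)} .$$

If $u'=u+\iota$, the signal says nothing about $\theta$. Otherwise we speak of a *mistake at level $u$*. The probabilities above then differ by at least $2^{-u-3}/m$ between any two secrets. Whatever the signal, each $\log\big(q_t(\theta)/q_t(\theta')\big)$ with $\theta\ne\theta'$ moves by at least this amount.

The martingale $q_t$ converges almost surely. If infinitely many mistakes of bounded level occur, its limit cannot have two positive entries, so it is a point mass. Bounded convergence gives the following fact.

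(∗) *If, almost surely, either finitely many rounds are completed or infinitely many mistakes of bounded level occur, then $J(b_0,\pi)=\alpha$.*

**If the machine does not halt.** An agent that transcribes correctly keeps $q_t$ uniform. Its expected writing time per round is at most $\sum_{i\ge1}2^{1-i}(2i+2)=12$. By the renewal-reward theorem,

$$v(b_0)\ge\alpha+\frac D{D+12}\,(\Gamma-\epsilon/2).$$

This is at least $\alpha+\Gamma-\epsilon$ for a large $D$ that does not depend on the machine.

**If the machine halts after $N$ steps.** Almost surely, infinitely many of the round lengths exceed $N$. Any such round that is completed contains a mistake, and its first mistake has level at most $N$. By (∗), every policy has $J(b_0,\pi)=\alpha$. By Theorem 1, $v(b_0)=\alpha$.

Converging lower bounds would therefore exceed a fixed rational in $(\alpha,\alpha+\Gamma-\epsilon)$ exactly for the machines that do not halt. That set is not recursively enumerable, which proves claim 2.

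**Finite-state controllers.** Take the machine that increments its first counter forever, and any FSC. The hidden state, memory node, last action and last observation form a finite Markov chain, say with $N$ states. It almost surely enters a recurrent class.

If no round is completed within that class, only finitely many rounds are completed. Otherwise infinitely many are, and the class contains a path that completes a round of more than $N$ configurations. Either this path contains a mistake, or it contains more than $N$ consecutive ticks. In the second case a state of the chain repeats among those ticks. Deleting the cycle gives a path of positive probability that contains a mistake.

So the class contains a fixed finite path that starts a round and makes a mistake. This path is almost surely traversed infinitely often. By (∗), every FSC earns $\alpha$, whereas $v(b_0)\ge\alpha+\Gamma-\epsilon$. Letting $\epsilon\to0$ proves claim 1. □
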